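# Sharp Generalization Bounds for the Regularized Kernel Learning Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case order of the generalization gap of regularized kernel learning. With $n$ examples and regularization parameter $\lambda$, Ying and Campbell bounded this gap by a quantity of order $\sqrt{U/(\lambda n)}$, where $U$ is the Rademacher chaos complexity of the candidate kernels. We first show that, after a suitable centring, the chaos complexity enters without the square root. We then estimate the complexity of the centres for families of finite pseudo-dimension, for all radial basis kernels, and for convex hulls of finitely many kernels. For the hinge loss, the rate $(\lambda n)^{-1/2}$ improves to $(\lambda n)^{-1}+\lambda^{-1/4}n^{-1/2}$, up to logarithms. Finally, we prove lower bounds which match up to constants for the first class of families and up to logarithms for the other two.

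**Keywords:** Learning the kernel, generalization gap, Rademacher chaos, localization, radial basis kernels, lower bounds

## 1 Introduction

A support vector machine is only as good as its kernel, so it is natural to let the data choose the kernel. Lanckriet et al. (2004) did this for combinations of finitely many kernels. Micchelli and Pontil (2005) and Wu et al. (2007) studied the following formulation, which allows arbitrary families.

Let $\mathbf z=(x_i,y_i)_{i=1}^n$, $n\ge2$, be drawn independently from a distribution $\rho$ on $X\times\{\pm1\}$. Let $\mathcal K$ be a set of kernels with $K(x,x)\le\kappa^2$ and reproducing kernel Hilbert spaces $\mathcal H_K$. For a convex loss $\phi:\mathbb R\to[0,\infty)$ with $\phi(0)=1$, put
$$\mathcal E(f)=\int\phi(yf(x))\,d\rho,\qquad \mathcal E_{\mathbf z}(f)=\frac1n\sum_i\phi(y_if(x_i)).$$
The learned function $f_{\mathbf z}$ solves
$$\min_{K\in\mathcal K}\ \min_{f\in\mathcal H_K}\ \mathcal E_{\mathbf z}(f)+\lambda\|f\|_K^2. \tag{1}$$

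The main theorem of Ying and Campbell (2010) bounds the *generalization gap*
$$G=\mathcal E(f_{\mathbf z})-\mathcal E_{\mathbf z}(f_{\mathbf z})$$
by the Rademacher chaos complexity of $\mathcal K$. They asked whether localization could give faster rates. We obtain faster rates for the same quantity, with no assumption on $\rho$. For the hinge loss, $\kappa=1$ and a fixed confidence level, the comparison is as follows.

| Candidate kernels | Ying and Campbell | This paper | Optimal up to |
|---|---|---|---|
| Pseudo-dimension $d$ | $\sqrt{\frac d{\lambda n}}$ | $\frac1{\lambda n}+\frac{\sqrt{d\ln(1/\lambda)}}{\lambda^{1/4}\sqrt n}$ | constants |
| All radial basis kernels | $\frac1{\sqrt{\lambda n}}$ | $\frac1{\lambda n}+\frac1{\lambda^{1/4}\sqrt n}$ | logarithms |
| Convex hull of $m\le1/\lambda$ kernels | $\sqrt{\frac{\ln m}{\lambda n}}$ | $\frac1{\lambda n}+\frac{m^{1/4}}{\lambda^{1/4}\sqrt n}$ | logarithms |

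Our last two rates omit logarithmic factors, and Theorem 3 gives the parameter ranges. For instance, when $\lambda=n^{-2/3}$ the rate $n^{-1/6}$ becomes essentially $n^{-1/3}$. No bound on the largest deviation over the whole hypothesis ball can achieve this.

Section 2 states the results. Sections 3 and 4 prove the upper bounds, and Section 5 proves the lower bounds. Section 6 discusses earlier work, and Section 7 lists open questions.

## 2 Main Results

### 2.1 Main Theorems

We write $\lesssim$ for inequality up to an absolute constant, and $t=\ln(2/\delta)$ for $\delta\in(0,1)$. As usual, the spaces $\mathcal H_K$ are assumed separable, and kernels, solutions and suprema are assumed measurable.

Let $R=\kappa/\sqrt\lambda$. Let $M$ and $C$ be the maximum and the Lipschitz constant of $\phi$ on $[-R,R]$, and set
$$\Lambda=CR.$$
We are interested in small $\lambda$ and assume $\Lambda\ge1$, so that $1\le M\le2\Lambda$. For the hinge loss, $\Lambda=R$.

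Let $J_{\mathbf z}$ be the infimum in (1), and let $J\le1$ be the same infimum with $\mathcal E$ in place of $\mathcal E_{\mathbf z}$. Since $J_{\mathbf z}$ need not be attained, we allow $(K_{\mathbf z},f_{\mathbf z})$ to be any pair with objective at most $\min\{1,J_{\mathbf z}+1/n\}$. Every pair with objective at most $1$ lies in
$$T=\{(K,f):K\in\mathcal K,\ f\in\mathcal H_K,\ \lambda\|f\|_K^2\le1\},$$
on which $|f|\le R$. Fix $B\in(0,1]$ with $J\le B$. One may always take $B=1$. Define
$$\Phi(h)=\sqrt{\frac{Bh}n}+\frac hn .$$

Given inputs $\mathbf x=(x_i)$, independent random signs $\epsilon_i$ and $\mathcal K'\subseteq\mathcal K$, the Rademacher chaos complexity and its normalized version are
$$\hat{\mathcal U}_n(\mathcal K')=\mathbb E_\epsilon\sup_{K\in\mathcal K'}\Big|\frac1n\sum_{i<j}\epsilon_i\epsilon_jK(x_i,x_j)\Big|,\qquad A_{\mathbf x}(\mathcal K')=\frac{C^2(\kappa^2+2\hat{\mathcal U}_n(\mathcal K'))}{\lambda n}.$$
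Let $A=\sup_{\mathbf x}A_{\mathbf x}(\mathcal K)$. Theorem 1 of Ying and Campbell (2010) says that, with probability at least $1-\delta$,
$$G\lesssim\sqrt{A_{\mathbf x}(\mathcal K)}+M\sqrt{t/n}. \tag{2}$$

Problem (1) is strongly convex in $f$, but not jointly in $(K,f)$. We therefore localize around one function for each kernel.

**Definition 1.** *A family of functions $g_K\in\mathcal H_K$, $K\in\mathcal K$, not depending on the sample, is a* system of centres *if*
$$\mathcal E(f)+\lambda\|f\|_K^2\ \ge\ J+\lambda\|f-g_K\|_K^2\qquad\text{for all }(K,f)\in T. \tag{3}$$

Such systems always exist, as Section 4 shows. Taking $f=0$ gives $\lambda\|g_K\|_K^2\le1$.

**Theorem 1.** *Let $(g_K)$ be a system of centres.*

*(a) Suppose that for every $\mathbf x$ the set $\mathcal K$ can be split into at most $N$ cells $\mathcal K'$, each satisfying*
$$A_{\mathbf x}(\mathcal K')+\frac Cn\,\mathbb E_\epsilon\sup_{K\in\mathcal K'}\sum_i\epsilon_ig_K(x_i)\le\Gamma .$$
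*Then, with probability at least $1-\delta$,*
$$G\lesssim\Gamma+\Phi\big(M(\ln N+t)\big).$$

*(b) Let $\beta\ge1$ and $L=\ln(2n)$. Suppose that for every $\mathbf x$ and $s\in[\frac1{2n},1]$, the vectors $(g_K(x_i))_{i\le n}$ can be covered by $e^{\beta/s}$ sup-norm balls of radius $sR$. Then, with probability at least $1-\delta$,*
$$G\lesssim L^2A+\Phi\big(\Lambda L(\beta L+t)\big).$$

*In both cases the bound also holds for $\mathcal E(f_{\mathbf z})+\lambda\|f_{\mathbf z}\|_{K_{\mathbf z}}^2-J$.*

With $N=1$, the Cauchy–Schwarz inequality allows $\Gamma=A+\sqrt A$. So part (a) contains the sample-independent form of (2) whenever that form is at most $1$. Finer choices give our main estimates.

The pseudo-dimension of $\mathcal K$ is its pseudo-dimension as a class of real functions on $X\times X$. For $X$ in a Euclidean space of any dimension, let $K_\sigma(x,x')=e^{-\sigma\|x-x'\|^2}$. Let $\mathcal K_{\rm rbf}$ consist of the kernels $\int K_\sigma\,dp(\sigma)$, where $p$ is a probability measure on $[0,\infty)$.

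**Theorem 2.** *Each of the following holds with probability at least $1-\delta$, both for $G$ and for $\mathcal E(f_{\mathbf z})+\lambda\|f_{\mathbf z}\|_{K_{\mathbf z}}^2-J$.*

1. *If $\mathcal K$ has pseudo-dimension at most $d$, where $d\ge1$, then*
$$G\lesssim\frac{\Lambda^2}n+\Phi\Big(M\big(d\ln\tfrac{e\Lambda}B+t\big)\Big).$$
2. *If $\mathcal K=\mathcal K_{\rm rbf}$, $\kappa=1$, $\Lambda\le n$ and $L=\ln(2n)$, then*
$$G\lesssim\frac{L^2\Lambda^2}n+\Phi\big(\Lambda L(L^5+t)\big).$$
3. *If $\mathcal K$ is the convex hull of $m$ kernels and $L=\ln(2mn)$, then*
$$G\lesssim\frac{L^3\Lambda^2}n+\Phi\big(\Lambda L(\sqrt m\,L^{5/2}+t)\big).$$

Integrating the tails gives the same bounds for $\mathbb EG$ with $t=1$. The next theorem shows that they are sharp.

**Theorem 3.** *There are absolute constants $c,c',\delta_0>0$ with the following property. Let $\phi$ be the hinge loss, $\kappa=1$, $R=\lambda^{-1/2}\ge c'$ and $n\ge c'R^2$.*

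1. *If $d\ge2$, $\delta\le\delta_0$ and $n\ge c'R(d\ln R+t)$, then for some $\rho$ and some $\mathcal K$ of pseudo-dimension at most $d$, with probability greater than $\delta$,*
$$G\ge c\Big(\frac{R^2}n+\sqrt{\frac{R(d\ln R+t)}n}\Big).$$
2. *For $\mathcal K_{\rm rbf}$ on $X=\mathbb R$ and some $\rho$, we have $\mathbb EG\ge c\big(R^2/n+\sqrt{R/n}\big)$.*
3. *If $2\le m\le R^2$, then for some $\rho$ and some convex hull of at most $m$ kernels, $\mathbb EG\ge c\big(R^2/n+\sqrt{R\sqrt m/n}\big)$.*

For $m=\lfloor R^2\rfloor$, part 3 gives order $R/\sqrt n$, although the chaos complexity is only $O(\ln R)$. Thus some dependence on the centres in Theorem 1 is unavoidable.

### 2.2 Error Rates in Classification

We illustrate Theorem 2 on the first example of Ying and Campbell. Their separation condition with exponent $\vartheta>0$ implies $J=O(\lambda^{\vartheta/(\vartheta+2)})$ for the hinge loss (Chen et al., 2004, Theorem 10). They deduce the misclassification rate $n^{-\vartheta/(3\vartheta+2)}$.

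**Example 1.** *Let $\phi$ be the hinge loss and let $\mathcal K$ be a fixed family as in Theorem 2. Suppose that $J\le c_0\lambda^{\vartheta/(\vartheta+2)}$ for some $c_0>0$, and take $\lambda=n^{-(\vartheta+2)/(2\vartheta+2)}$. For fixed $\delta$, with probability at least $1-\delta$, the misclassification error of $\operatorname{sgn}f_{\mathbf z}$ is $O(n^{-\vartheta/(2\vartheta+2)}\ln^3n)$.*

The proof is in Section 5. Our optimality claims concern the gap $G$, not this rate.

## 3 Localized Bounds by Rademacher Chaos

This section proves Theorem 1. Replacing $\phi(s)$ by $\min_{|s'|\le R}\{\phi(s')+C|s-s'|\}$ changes nothing on $T$, and hence changes neither $J$ nor $J_{\mathbf z}$. In Sections 3 and 4 we may therefore assume that $\phi$ is $C$-Lipschitz on $\mathbb R$.

We use the contraction principle with an offset (Meir and Zhang, 2003). If $|\psi_i(\omega)-\psi_i(\omega')|\le|\xi_i(\omega)-\xi_i(\omega')|$ for all $i,\omega,\omega'$, then for any function $b$,
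$$\mathbb E\sup_\omega\Big\{\sum_i\epsilon_i\psi_i(\omega)-b(\omega)\Big\}\le\mathbb E\sup_\omega\Big\{\sum_i\epsilon_i\xi_i(\omega)-b(\omega)\Big\}. \tag{4}$$
The chaos appears on completing a square. For $\alpha,w>0$,
$$\mathbb E\sup_{K\in\mathcal K',\,u\in\mathcal H_K}\Big\{\frac{\alpha C}n\sum_i\epsilon_iu(x_i)-\frac{w\lambda}4\|u\|_K^2\Big\}
=\frac{\alpha^2C^2}{w\lambda n^2}\,\mathbb E\sup_{K\in\mathcal K'}\sum_{i,j}\epsilon_i\epsilon_jK(x_i,x_j)\le\frac{\alpha^2}wA_{\mathbf x}(\mathcal K'). \tag{5}$$

The first lemma is a form of the convex infimum convolution inequality of Maurey (1991). We include a proof.

**Lemma 1.** *For any nonempty bounded set of pairs $(v,b)\in\mathbb R^n\times\mathbb R$,*
$$\mathbb E\exp\sup\{\langle\epsilon,v\rangle-|v|^2-b\}\le\exp\mathbb E\sup\{\langle\epsilon,v\rangle-b\}.$$

**Proof.** Let $n=1$. By shifting $b$ and reflecting $v$, we may assume $\sup(\pm v-b)=\pm a$ with $a\ge0$. The right side is then $1$, and $b\ge|v-a|$ for every pair.

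For $\epsilon=-1$ the exponent on the left is at most $-a$. For $\epsilon=1$ it is at most $\max_v(v-|v-a|-v^2)$, which is negative if $a>1$ and equals $a-a^2$ if $a\le1$. In the latter case
$$\tfrac12\big(e^{a-a^2}+e^{-a}\big)=e^{-a^2/2}\cosh(a-a^2/2)\le1.$$

For general $n$, apply this to $\epsilon_n$ with the other signs fixed. The resulting exponent is a supremum, over two pairs $(v,b)$ and $(v',b')$, of
$$\sum_{i<n}\Big(\epsilon_i\frac{v_i+v_i'}2-\frac{v_i^2+v_i'^2}2\Big)-\frac{b+b'-v_n+v_n'}2 .$$
Since $(v_i^2+v_i'^2)/2\ge((v_i+v_i')/2)^2$, the induction hypothesis gives the claim. □

For $(K,f)\in T$ write $\ell_i=\phi(y_if(x_i))\in[0,M]$, $u=f-g_K$ and $b=\lambda\|u\|_K^2$. For $0<\eta\le1/4$ let
$$W(\mathbf z,\epsilon)=\sup_T\Big\{\frac1n\sum_i(\epsilon_i-\eta)\ell_i-\frac b4\Big\}.$$

**Lemma 2.** *Let $M'\ge M$ and $\Gamma,H\ge0$. Suppose that for every $\mathbf z$ and $\eta$, with $\theta=\eta n/M'$, we have $\mathbb E_\epsilon e^{\theta W}\le e^{\theta\Gamma+H}$. Then, with probability at least $1-\delta$, both quantities in Theorem 1 are $\lesssim\Gamma+\Phi(M'(H+t))$.*

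**Proof.** Let
$$Z=\sup_T\{(1-\eta)\mathcal E(f)-(1+\eta)\mathcal E_{\mathbf z}(f)-b/2\}.$$
Introduce an independent copy $\mathbf z'$ by Jensen's inequality, and exchange $z_i$ with $z_i'$ according to $\epsilon_i$. This gives
$$\mathbb Ee^{\theta Z/2}\le\mathbb E\exp\Big(\frac\theta2\big[W(\mathbf z',\epsilon)+W(\mathbf z,-\epsilon)\big]\Big)\le\mathbb Ee^{\theta W}.$$
Hence $Z\le2\Gamma+2(H+t)/\theta$ with probability at least $1-\delta/2$.

Fix $(K_*,f_*)\in T$ with population objective at most $J+1/n$. Since $e^s\le1+(1+\eta)s$ on $[0,\eta]$, we have $\mathbb Ee^{\theta\mathcal E_{\mathbf z}(f_*)}\le e^{\theta(1+\eta)\mathcal E(f_*)}$. Comparing $f_{\mathbf z}$ with $f_*$, we obtain with probability at least $1-\delta/2$
$$\mathcal E_{\mathbf z}(f_{\mathbf z})+\lambda\|f_{\mathbf z}\|_{K_{\mathbf z}}^2\le J+\Delta,\qquad\Delta=\eta J+t/\theta+3/n.$$

Suppose both events occur. By (3), the value of $b$ at $(K_{\mathbf z},f_{\mathbf z})$ satisfies
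$$b\le\mathcal E(f_{\mathbf z})+\lambda\|f_{\mathbf z}\|_{K_{\mathbf z}}^2-J\le G+\Delta .$$
Also $(1-\eta)G-2\eta\mathcal E_{\mathbf z}(f_{\mathbf z})-b/2\le Z$. Together these give
$$(\tfrac12-\eta)G\le Z+2\eta(J+\Delta)+\Delta/2 .$$
Thus $G+\Delta\lesssim\Gamma+\eta B+M'(H+t)/(\eta n)$. Choose $\eta=\min\{1/4,\sqrt{M'(H+t)/(Bn)}\}$. □

**Proof of Theorem 1(a).** Take $M'=M$, so that $(\theta\ell_i/n)^2\le\theta\eta\ell_i/n$. Let $W'$ be the supremum defining $W$, restricted to one cell. Lemma 1 and (4) give
$$\frac1\theta\ln\mathbb E_\epsilon e^{\theta W'}\le\mathbb E\sup\Big\{\frac1n\sum_i\epsilon_i\ell_i-\frac b4\Big\}\le\mathbb E\sup\Big\{\frac Cn\sum_i\epsilon_i(g_K+u)(x_i)-\frac\lambda4\|u\|_K^2\Big\}.$$
By (5) this is at most $\Gamma$. Summing over cells gives $\mathbb E_\epsilon e^{\theta W}\le Ne^{\theta\Gamma}$, and Lemma 2 applies. □

**Proof of Theorem 1(b).** We chain over the centres and leave $u$ untouched. Let $Q=\lceil\log_2n\rceil+1$ and $s_j=2^{-j}$ for $0\le j<Q$. Given $(K,f)$, let $g^j\in\mathbb R^n$ be a point of the $s_jR$-cover nearest to $(g_K(x_i))_i$. Put $\ell^{-1}=0$ and
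$$\ell_i^j=\big[\phi\big(y_i(g^j_i+u(x_i))\big)-\Lambda s_j\big]_+,\qquad v^j=\ell^j-\ell^{j-1}.$$
Then $\max\{0,\ell_i-2\Lambda s_j\}\le\ell_i^j\le\ell_i$. Consequently $|v_i^j|\le\min\{\ell_i,4\Lambda s_j\}$, where for $j=0$ we use $M\le2\Lambda$. Moreover,
$$W\le\frac{2\Lambda}n+\sum_{j<Q}W_j,\qquad W_j=\sup_T\Big\{\frac1n\sum_i\epsilon_iv_i^j-\frac\eta{Qn}\sum_i\ell_i-\frac b{4Q}\Big\}.$$

Take $M'=8\Lambda Q$ and $\theta_j=2\theta/s_j$. From $(v_i^j)^2\le4\Lambda s_j\ell_i$ we get
$$(\theta_jv_i^j/n)^2\le\theta_j\eta\ell_i/(Qn).$$
The cover points that enter $v^j$ take at most $e^{2\beta/s_j}$ joint values. Once they are fixed, $v_i^j$ is a $2C$-Lipschitz function of $u(x_i)$. Apply Lemma 1, then (4), then (5) with $\alpha=2$ and $w=1/Q$. Summing over the joint values gives
$$\mathbb E_\epsilon e^{\theta_jW_j}\le\exp(2\beta/s_j+4QA\theta_j).$$
Since $\sum_j\theta/\theta_j=\sum_js_j/2\le1$ and $2\Lambda\theta/n\le1$, Hölder's inequality yields
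$$\mathbb E_\epsilon e^{\theta W}\le\exp(1+Q\beta+4Q^2A\theta).$$
Lemma 2 completes the proof. □

## 4 Estimating the Complexity of the Centres

We construct two systems of centres and then prove Theorem 2. For a bounded function $a$ on $X\times\{\pm1\}$ define
$$S_Ka=\int a(z)\,y\,K(x,\cdot)\,d\rho(z),\qquad\Psi(K,a)=-\int\phi^*(a)\,d\rho-\frac{\|S_Ka\|_K^2}{4\lambda},$$
where $\phi^*\ge-1$ is the convex conjugate of $\phi$. We have $\langle S_Ka,f\rangle_K=\int a\,yf\,d\rho$. In particular, $\|S_Ka\|_K^2$ is linear in $K$. The Fenchel–Young inequality gives
$$\mathcal E(f)+\lambda\|f\|_K^2\ge\Psi(K,a)+\lambda\Big\|f+\frac{S_Ka}{2\lambda}\Big\|_K^2. \tag{6}$$

By the general representer theorem (Steinwart and Christmann, 2008, Chapter 5), the left side has a unique minimizer $f_K$ in $\mathcal H_K$. It has the form $f_K=-S_Ka_K/(2\lambda)$ with a measurable $a_K(z)\in\partial\phi(yf_K(x))$. Equality holds in (6) at $(f_K,a_K)$, so $\Psi(K,a_K)\ge J$. Hence $(f_K)$ is a system of centres.

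**Lemma 3.** *For all $K,K'\in\mathcal K$ and $x\in X$,*
$$|f_K(x)-f_{K'}(x)|\le\frac C{2\lambda}\Big(\kappa\sqrt{2\|K-K'\|_{L^1(\rho_X\otimes\rho_X)}}+\int|K-K'|(x,x')\,d\rho_X(x')\Big).$$

**Proof.** With $a=a_K-a_{K'}$ we have
$$-2\lambda(f_K-f_{K'})=S_Ka+(S_K-S_{K'})a_{K'}.$$
Multiply by $a(z)y$ and integrate. The left side becomes nonpositive because $\partial\phi$ is monotone. As $|a_K|,|a_{K'}|\le C$, we get $\|S_Ka\|_K^2\le2C^2\|K-K'\|_{L^1}$. Now evaluate the displayed identity at $x$. □

**Proof of Theorem 2, part 1.** Fix $\mathbf x$, with empirical measure $P_n$. Let $\nu=(\rho_X+P_n)/2$ and
$$D(K,K')=\kappa^{-2}\|K-K'\|_{L^2(\nu\otimes\nu)}\le2.$$
The measures $\rho_X\otimes\rho_X$, $P_n\otimes\rho_X$ and $P_n\otimes P_n$ are all at most $4\nu\otimes\nu$. So Lemma 3 gives
$$C\|f_K-f_{K'}\|_{L^2(P_n)}\lesssim\Lambda^2\sqrt{D(K,K')}. \tag{7}$$

By the packing bound of Haussler (1995), the covering numbers of every $\mathcal K'\subseteq\mathcal K$ satisfy $\ln\mathcal N(\mathcal K',D,s)\lesssim d\ln(e/s)$ for $s\le1$. Put $r=B/\Lambda^4$ and $h=d\ln(e\Lambda/B)$. Split $\mathcal K$ into $N$ cells of $D$-diameter at most $r$, with $\ln N\lesssim h$.

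For a cell $\mathcal K'$, Dudley's entropy integral and (7) give
$$\frac Cn\,\mathbb E\sup_{K\in\mathcal K'}\sum_i\epsilon_if_K(x_i)\lesssim\frac{\Lambda^2}{\sqrt n}\int_0^{\sqrt r}\sqrt{d\ln(e/s^2)}\,ds\lesssim\sqrt{\frac{Bh}n}.$$
The entropy integral for chaos (de la Peña and Giné, 1999, Chapter 5; Ying and Campbell, 2010, proof of Theorem 2) states that
$$\hat{\mathcal U}_n(\mathcal K')\lesssim\kappa^2+\int_0^{\operatorname{diam}\mathcal K'}\ln\big(1+\mathcal N(\mathcal K',s)\big)\,ds,$$
with distances taken in $L^2(P_n\otimes P_n)$. These distances are at most $2\kappa^2D$. Therefore $\hat{\mathcal U}_n(\mathcal K')\lesssim\kappa^2(1+rh)$ and $A_{\mathbf x}(\mathcal K')\lesssim(\Lambda^2+h)/n$. Theorem 1(a) applies with $\Gamma\lesssim\Lambda^2/n+\Phi(h)$. □

The map $K\mapsto f_K$ is nonlinear, which makes it hard to control on a convex hull. Duality supplies centres that are linear in $K$.

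**Lemma 4.** *If $\mathcal K$ is convex, there is a single function $a$ with $|a|\le C$ such that $g_K=-S_Ka/(2\lambda)$ is a system of centres.*

**Proof.** Let $\mathcal A=\{a\in L^2(\rho):\int\phi^*(a)\,d\rho\le0\}$. Its members satisfy $|a|\le C$, since $\phi^*=\infty$ outside $[-C,C]$. The integral is convex in $a$, and lower semicontinuous by Fatou's lemma. So $\mathcal A$ is convex and weakly compact. It contains every $a_K$, because $\Psi(K,a_K)\ge J\ge0$.

On $\mathcal K\times\mathcal A$ the function $\Psi$ is finite, affine in $K$, and concave and weakly upper semicontinuous in $a$. Under these conditions the minimax theorem of Fan (1953) gives
$$\max_{a\in\mathcal A}\inf_K\Psi(K,a)=\inf_K\max_{a\in\mathcal A}\Psi(K,a)\ge J.$$
Insert a maximizer into (6). □

**Proof of Theorem 2, part 3.** By Lemma 4, the centres restricted to $\mathbf x$ form the convex hull of $m$ vectors in $[-R,R]^n$. We cover this hull at radius $sR$ in two ways.

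Covering the weights in $\ell^1$ gives a cover of logarithmic size at most $m\ln(3/s)\lesssim mL$. Alternatively, use Maurey's sampling argument. By Hoeffding's inequality, each point of the hull is within $sR$ of an average of $\lfloor2\ln(2n)/s^2\rfloor+1$ vertices. This gives logarithmic size $\lesssim L^2/s^2$.

The smaller of the two bounds is at most their geometric mean, so we may take $\beta\lesssim\sqrt m\,L^{3/2}$. Also $\hat{\mathcal U}_n(\mathcal K)\lesssim\kappa^2\ln(2m)$ (Ying and Campbell, 2010, Corollary 1 and Proposition 1). Apply Theorem 1(b). □

For radial basis kernels we need to control all bandwidths at once. Let $\mathbf K_\sigma$ be the Gram matrix of $K_\sigma$ on $\mathbf x$, and let $\preceq$ denote the positive semidefinite order.

**Lemma 5.** *For any $n$ points in a Euclidean space there is a matrix $\bar{\mathbf K}$ with $\max_i\bar{\mathbf K}_{ii}\lesssim\ln^3(2n)$ such that $\mathbf K_\sigma\preceq\bar{\mathbf K}$ for all $\sigma\ge0$.*

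**Proof.** Fix a probability vector $\mu$ with positive entries, and let
$$V_\sigma=\operatorname{diag}(\sqrt\mu)\,\mathbf K_\sigma\operatorname{diag}(\sqrt\mu).$$
This matrix is positive semidefinite with trace one. Its entropy $\operatorname{Ent}V_\sigma=-\operatorname{tr}V_\sigma\ln V_\sigma$ lies in $[0,\ln n]$.

Write $\mathrm{KL}(V\|V')=\operatorname{tr}V(\ln V-\ln V')$. Theorem 1 of Buscemi et al. (2016) states that, for every positive trace-preserving linear map $\mathcal T$ and every $V\succeq0$ of trace one,
$$\mathrm{KL}(V\|\mathcal T^*\mathcal TV)\le\operatorname{Ent}(\mathcal TV)-\operatorname{Ent}V.$$
Entrywise multiplication by $\mathbf K_\tau$ is such a map, by the Schur product theorem. It is self-adjoint and sends $V_\sigma$ to $V_{\sigma+\tau}$. Thus
$$\mathrm{KL}(V_\sigma\|V_{\sigma+2\tau})\le\operatorname{Ent}V_{\sigma+\tau}-\operatorname{Ent}V_\sigma.$$

If $V,V'$ have eigenpairs $(p_i,e_i)$ and $(p_j',e_j')$, the inequality $p\ln(p/p')\ge2p-2\sqrt{pp'}$ gives
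$$\mathrm{KL}(V\|V')=\sum_{i,j}\langle e_i,e'_j\rangle^2p_i\ln\frac{p_i}{p'_j}\ge\|V^{1/2}-V'^{1/2}\|_F^2.$$
It follows that $\operatorname{Ent}V_\sigma$ is nondecreasing in $\sigma$, and that
$$\|V_\sigma^{1/2}-V_{\sigma'}^{1/2}\|_F^2\le|\operatorname{Ent}V_\sigma-\operatorname{Ent}V_{\sigma'}|. \tag{8}$$

We now use a Rademacher–Menshov decomposition. For $0\le j<Q=\lceil\log_2n\rceil+1$, divide $[0,\ln n]$ into $2^j$ dyadic intervals. For each interval $I$ containing an entropy value, choose $\sigma_I$ with $\operatorname{Ent}V_{\sigma_I}\in I$. Put $E_I=V_{\sigma_I}^{1/2}-V_{\sigma_{I'}}^{1/2}$, where $I'$ is the parent of $I$. At the root, put $E_I=V_{\sigma_I}^{1/2}$.

The root contributes $1$ to $\sum_I\|E_I\|_F^2$, and by (8) each other level contributes at most $2\ln n$. Every $V_\sigma^{1/2}$ is a sum of $Q$ of the symmetric matrices $E_I$ and a remainder of squared Frobenius norm at most $(\ln n)/n$. By the Cauchy–Schwarz inequality,
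$$V_\sigma\preceq(Q+1)\Big(\sum_IE_I^2+\frac{\ln n}n\,\mathrm{Id}\Big).$$
The right side does not depend on $\sigma$ and has trace at most $\Theta=(Q+1)(1+2Q\ln n)$. Undoing the diagonal scaling gives a matrix $\bar{\mathbf K}$ that dominates every $\mathbf K_\sigma$ and satisfies $\sum_i\mu_i\bar{\mathbf K}_{ii}\le\Theta$.

The diagonals of all dominating matrices form a convex set. Suppose that it misses $\{v:\max_iv_i<3\Theta\}$. By separation, some probability vector $\mu'$ then satisfies $\langle\mu',v\rangle\ge3\Theta$ on the whole set. But the construction with $\mu_i=(\mu'_i+1/n)/2$ gives a point with $\langle\mu',v\rangle\le2\Theta$, a contradiction. □

**Proof of Theorem 2, part 2.** Use the centres of Lemma 4, and let $g_\sigma\in\mathbb R^n$ be the restriction of $g_{K_\sigma}$ to $\mathbf x$. By linearity, every restricted centre lies in the convex hull of the $g_\sigma$.

Let $F(\sigma)=\sum_i\int K_\sigma(x_i,x')\,d\rho_X(x')\in[0,n]$. As $K_\sigma$ is pointwise monotone in $\sigma$,
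$$\|g_\sigma-g_{\sigma'}\|_\infty\le\tfrac12\Lambda R\,|F(\sigma)-F(\sigma')|.$$
Since $\Lambda\le n$, some $N\le3n^3$ of the $g_\sigma$ approximate all the others within $R/(4n)\le sR/2$. It remains to cover their convex hull at radius $sR/2$.

For $\alpha\in\mathbb R^n$ we have $\langle\alpha,g_\sigma\rangle^2\le R^2\alpha^\top\mathbf K_\sigma\alpha\le R^2\alpha^\top\bar{\mathbf K}\alpha$. Therefore $g_\sigma=R\bar{\mathbf K}^{1/2}w_\sigma$ with $|w_\sigma|\le1$. Put $\tau=\sqrt{s/2}$. We use two standard nets.

- By Maurey's sampling argument, the convex hull of the $N$ vectors $w_\sigma$ has a Euclidean $\tau$-net of size at most $N^{\lceil\tau^{-2}\rceil}$.
- By the dual Sudakov inequality (Ledoux and Talagrand, 1991, Section 3.3), the image of the unit ball under $\bar{\mathbf K}^{1/2}$ has a sup-norm $\tau$-net of logarithmic size $\lesssim\tau^{-2}(\mathbb E\|\bar{\mathbf K}^{1/2}\gamma\|_\infty)^2$, where $\gamma$ is standard Gaussian. By Lemma 5 this is $\lesssim L^4/\tau^2$.

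Write a point of the hull of the $w_\sigma$ as $w'+\tau w''$, with $w'$ in the first net and $|w''|\le1$. Approximate $\bar{\mathbf K}^{1/2}w''$ in the second net. The resulting cover has radius $R\tau^2=sR/2$ and logarithmic size $\lesssim L^4/s$.

Thus $\beta\lesssim L^4$. Finally, $\hat{\mathcal U}_n(\mathcal K_{\rm rbf})\lesssim1$ (Ying and Campbell, 2010, Corollary 1), and Theorem 1(b) applies. □

## 5 Deriving Lower Bounds and Error Rates

We turn to Theorem 3, so $\phi(s)=(1-s)_+$ and $\lambda=R^{-2}$. The definitions give
$$G\ge J-J_{\mathbf z}-1/n .$$
For large $c'$, the term $1/n$ is negligible against every claimed bound. It therefore suffices to bound $J-J_{\mathbf z}$ from below. We may use a different example for each term, since we can keep the example belonging to the largest one.

We need two facts about the empirical frequency $\hat q$ of an event of probability $q\le1/2$. The reverse Chernoff bound of Klein and Young (2015) gives
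$$\Pr\Big(\hat q\le q-\tfrac13\sqrt{q\tau/n}\Big)\ge e^{-\tau}\qquad(27\le\tau\le nq). \tag{9}$$
For two disjoint events, each of probability $q\ge1/(2n)$,
$$\mathbb E\big[\max(\hat q_1,\hat q_2)-q\big]=\mathbb E\big[q-\min(\hat q_1,\hat q_2)\big]=\tfrac12\mathbb E|\hat q_1-\hat q_2|\gtrsim\sqrt{q/n}. \tag{10}$$
Indeed, $Y=n(\hat q_1-\hat q_2)$ has $\mathbb EY^2=2nq$ and $\mathbb EY^4\le4(\mathbb EY^2)^2$, so (10) follows from Hölder's inequality.

Below, $P$ and $P_n$ denote true and empirical means.

**Lemma 6.** *Let $R\ge16$, let all labels be $+1$, and let $x_0$ have mass $1-p\ge31/32$. Let $\mathcal C$ be a finite set of functions $\chi:X\to[-\frac12,1]$ with $\chi(x_0)=0$ and a common mean $\mu\in[0,1/R]$. Put $\varphi_\chi=8/R-\chi$, and let $\mathcal K$ consist of the kernels $\varphi_\chi(x)\varphi_\chi(x')$. Then*
$$J-J_{\mathbf z}\ge\tfrac R8(P-P_n)\chi$$
*for every nonnegative $\chi\in\mathcal C$. If $\mathcal K$ is replaced by its convex hull, this holds for every nonnegative $\chi\in\operatorname{conv}\mathcal C$.*

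**Proof.** Note that $|\varphi_\chi|\le1$. Any $f\in\mathcal H_K$ is a linear combination of the $\varphi_\chi$. With $v=f(x_0)$, this gives $Pf=v-\mu Rv/8$. Also $\|f\|_K\ge R|v|/8$, since $K(x_0,x_0)=64/R^2$. As $\mathcal E(f)=1-Pf+P(f-1)_+$, the population objective is at least
$$1-v+\mu Rv/8+(1-p)(v-1)_++v^2/64 .$$
The one-sided derivatives show that this convex function is minimal at $v=1$. So $J\ge\mu R/8+1/64$.

Given $\chi\ge0$, take the corresponding kernel or mixture of kernels $K$. The function $f=\frac{R^2}{64}K(x_0,\cdot)=1-R\chi/8$ has norm $R/8$. Hence $J_{\mathbf z}\le RP_n\chi/8+1/64$. □

**Proof of Theorem 3.**

*The term $R^2/n$.* Let the labels be independent fair signs, so that $J=1\ge J_{\mathbf z}$. Let $x$ be uniform on $n^2$ points, and take the single kernel $K(x,x')=\mathbf 1_{x=x'}$. With probability at least $1/2$ the inputs are distinct. In that case $f=\frac{R^2}{2n}\sum_iy_iK(x_i,\cdot)$ has empirical objective $1-R^2/(4n)$.

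This serves for parts 1 and 3. For part 2, take $x$ uniform on $[0,1]$, use the same formula with $K_\sigma$, and let $\sigma\to\infty$.

*Part 1, the term $\sqrt{Rt/n}$.* In Lemma 6, let $\mathcal C$ contain only the indicator of a point of mass $1/(32R)$. Apply (9) with $\tau=\ln(1/(2\delta))$.

*Part 1, the term $\sqrt{Rd\ln R/n}$.* Let $k=\lfloor(d+1)/3\rfloor$ and $r=\lceil R\rceil$. Besides $x_0$, take $k$ blocks of $r$ points, each point of mass $q=1/(32kr)$. Let $\mathcal C$ consist of the indicators of sets with one point from each block.

Any $3k$ pairs of points involve at most $6k$ points. If $s_j$ of these lie in block $j$, then $\mathcal C$ has at most $\prod_j(1+s_j)\le7^k<2^{3k}$ restrictions to them. So the pseudo-dimension of $\mathcal K$ is at most $3k-1\le d$.

Call a block good if one of its points has frequency at most $q-u$, where $u=\frac13\sqrt{q\ln r/n}$. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). By (9), a block therefore fails to be good with probability at most $(1-1/r)^r\le1/e$. Hence at least half of the blocks are good with probability at least $1-2/e$.

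Let $\Delta_j$ be the average of $q-\hat q$ over block $j$. Then $\mathbb E|\Delta_j|\le\sqrt{q/(rn)}$, so $\sum_j|\Delta_j|\le ku/4$ with probability at least $0.9$ when $c'$ is large. Choose $\chi$ by taking the least frequent point of each block. With probability greater than $0.1$,
$$\tfrac R8(P-P_n)\chi\ge\tfrac R8\Big(\frac{ku}2-\frac{ku}4\Big)\gtrsim\sqrt{\frac{Rd\ln R}n}.$$

*Part 2, the term $\sqrt{R/n}$.* Take an even $k\in[R,2R]$ and put $a=1/(2k+1)$. The distribution has $k+1$ groups, and group $j$ has label $(-1)^j$. For $j\le k$, group $j$ has probability $2a$ and input $x=\omega^j\zeta$ with $\zeta$ standard normal. The last group has probability $a$ and input $0$. We let $\omega\to0$, keeping the sampled groups and normal variables fixed.

In $\mathcal H_{K_\sigma}$, let $e_0=K_\sigma(0,\cdot)$ and let $m_j$ be the mean of $K_\sigma(x,\cdot)$ over group $j$. With $v_j=\sigma\omega^{2j}$, for $j\le k$,
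$$\|m_j\|^2=(1+4v_j)^{-1/2}\le(1+2v_j)^{-1/2}=\langle m_j,e_0\rangle .$$
Hence $\|2m_j-e_0\|\le1$.

For each $\sigma$ there is $j\le k$ such that $v_l\ge1/\omega$ for $l<j$ and $v_l\le\omega$ for $j<l\le k$. Then $m_l=o(1)$ for $l<j$ and $m_l=e_0+o(1)$ for $l>j$, in norm and uniformly in $\sigma$. The signed mass of the groups after $j$ is $(-1)^{j+1}a$. Therefore
$$S_{K_\sigma}1=(-1)^ja(2m_j-e_0)+o(1).$$
Since $\|S_K1\|_K^2$ is linear in $K$, we get $\|S_K1\|_K\le a+o(1)$ on all of $\mathcal K_{\rm rbf}$. Using $\phi(s)\ge1-s$ and completing the square,
$$J\ge1-R^2a^2/4-o(1).$$

Let $I$ contain the more frequent group from each of the pairs $\{1,2\},\dots,\{k-1,k\}$. Put $\sigma_j=\omega^{1-2j}$, $w=R^2a/2$ and
$$f=\frac wk\sum_{j\in I}(-1)^j\big(K_{\sigma_j}(0,\cdot)-K_{\sigma_{j+1}}(0,\cdot)\big).$$
This is an average of $k$ functions, each of norm $w$ for its own Gaussian kernel. It therefore has norm at most $w$ for the average of those kernels.

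Almost surely, $y_if(x_i)$ tends to $w/k\in[\frac1{20},\frac14]$ if the group of $x_i$ is in $I$, and to $0$ otherwise. So $\limsup J_{\mathbf z}\le1-\frac wkP_n(I)+R^2a^2/4$, and
$$\liminf_{\omega\to0}\,(J-J_{\mathbf z})\ge\frac wk\big(P_n(I)-ka\big).$$
By (10), the right side has mean $\gtrsim k\sqrt{a/n}\gtrsim\sqrt{R/n}$. As $J-J_{\mathbf z}\ge-1$, Fatou's lemma gives the claim for small $\omega$.

*Part 3, the term $\sqrt{R\sqrt m/n}$.* Take a power of two $k\in(m/4,m/2]$ and a $k\times k$ Hadamard matrix $\mathbf H$. Besides $x_0$, take points $(l,s)$ with $l\le k$ and $s=\pm1$, each of mass $q=1/(64R\sqrt k)$. The $2k$ functions
$$\chi_{j,\pm}(l,s)=\tfrac12\big(k^{-1/2}\pm s\mathbf H_{lj}\big)$$
satisfy the hypotheses of Lemma 6, because $k\le R^2$.

For $\xi\in\{\pm1\}^k$, the vector $\pi=k^{-3/2}\mathbf H^\top\xi$ has $\|\pi\|_1\le1$ and $\mathbf H\pi=k^{-1/2}\xi$. So $\operatorname{conv}\mathcal C$ contains the nonnegative function $k^{-1/2}\mathbf 1_{s=\xi_l}$. Let $\xi_l$ select the less frequent point of the $l$-th pair. By Lemma 6 and (10),
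$$\mathbb E(J-J_{\mathbf z})\gtrsim R\sqrt k\sqrt{q/n}\gtrsim\sqrt{R\sqrt m/n}.\qquad\square$$

**Proof of Example 1.** The misclassification error is at most $\mathcal E(f_{\mathbf z})$. Apply Theorem 2 with $B=\min\{1,c_0\lambda^{\vartheta/(\vartheta+2)}\}$ and use $\Phi(h)\le B+2h/n$. Here $h$ is at most $\lambda^{-1/2}$ times a power of $\ln n$. For large $n$ this gives
$$\mathcal E(f_{\mathbf z})=O\big(\lambda^{\vartheta/(\vartheta+2)}+\ln^3n/(\lambda n)\big).$$
Substitute the value of $\lambda$. □

## 6 Related Work and Discussion

The closest result is the bound (2) of Ying and Campbell (2010), whose chaos estimates were refined by Lei and Ding (2014). Srebro and Ben-David (2006) proved margin bounds in which the pseudo-dimension enters additively, up to logarithms. For convex hulls of $m$ kernels, Cortes et al. (2010) bounded the Rademacher complexity by order $R\sqrt{\ln m/n}$ with a small constant.

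These analyses control the largest deviation over a ball of functions. For the hinge loss that approach cannot go below $R/\sqrt n$. In the first example in the proof of Theorem 3, when the inputs are distinct, $Rn^{-1/2}\sum_iy_iK(x_i,\cdot)$ has norm $R$ and deviation $R/\sqrt n$. Theorem 2 is smaller by a power of $n$ whenever $\lambda=n^{-\alpha}$ with $0<\alpha<1$ and the family is fixed.

Koltchinskii and Yuan (2010) and Kloft and Blanchard (2012) obtained fast excess risk rates for finitely many base kernels. They use assumptions on the spectra, on the dependence between kernels, and on the curvature of the risk. We make no such assumptions.

For one fixed kernel, terms of order $1/(\lambda n)$ are classical (Bousquet and Elisseeff, 2002; Sridharan et al., 2008). We owe the idea of localizing around a deterministic function to Sridharan et al. (2008) and Liu et al. (2017). Cortes et al. (2009) extended stability to ridge regression with orthogonal kernels under an $\ell^2$ constraint, and did not expect a similar result under the $\ell^1$ constraint that defines a convex hull. The logarithm-free bound for $\gamma$-uniformly stable algorithms is $O(\gamma t+M\sqrt{t/n})$ (Nguyen-Cung and Nguyen, 2026). Even where it applies, its second term has order $R/\sqrt n$ for the hinge loss.

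Several of our tools have precedents. Negative offsets in Rademacher processes were developed by Liang et al. (2015), with exponential bounds by Kanade et al. (2024). Lemma 3 is related to the kernel perturbation estimates of Köhler and Christmann (2022). Lemma 4 is a population version of the saddle point used by Lanckriet et al. (2004) and Micchelli and Pontil (2005). Lemma 5 was suggested by the noncommutative maximal inequality of Junge and Xu (2007), of which it is a finite-dimensional endpoint analogue.

## 7 Conclusion

Centring each candidate space reduces the contribution of the Rademacher chaos from $\sqrt A$ to $A$, up to logarithms. What remains is the complexity of the centres, which we estimated for the three standard kinds of kernel family. For the hinge loss, the lower bounds show that the resulting powers of $n$, $\lambda$, $d$ and $m$ are optimal. Some questions remain open.

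- Can the powers of $\ln n$ be removed for the two convex families? Because of them, (2) can still be smaller when $n$ is extremely large compared with $1/\lambda$.
- What is the optimal first term for losses that are not globally Lipschitz, such as the square loss? Our upper bounds cover these losses, but our lower bounds concern the hinge loss.
- What is the optimal power of $\lambda$ for the convex hull of an arbitrary family of pseudo-dimension $d$?
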